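# A Sharp Risk Threshold for Learning Nash Equilibria in Online Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated convex games in which each of $N$ agents chooses a $d$-dimensional action, sees only its own random cost, and minimizes the Conditional Value at Risk (CVaR) of that cost at a level of at least $\alpha$. We determine when the agents can learn a Nash equilibrium if every realization of the game is $\mu$-strongly monotone and $L$-Lipschitz. The answer changes exactly at $\alpha^*=1-\mu^2/L^2$, or at $\alpha^*=\big(\frac{L-\mu}{L+\mu}\big)^2$ if the realizations are potential games. For $\alpha\ge\alpha^*$ and fixed $N$, we give a bandit algorithm without communication that reaches any fixed accuracy in $O(d^2)$ plays, although the risk-averse game need not be monotone. For $\alpha<\alpha^*$, every algorithm needs $e^{\Omega(d)}$ plays to reach a constant accuracy with a constant number of agents, even if it is centralized and sees exact gradients. The constant in the upper bound is exponential in a polynomial of $N$ and the inverse accuracy, and we prove that exponential dependence on both is unavoidable for every $\alpha<1$.

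## 1 Introduction

In an online convex game, agents repeatedly choose actions and learn from the costs they receive. One goal is that no agent regrets its decisions. A stronger goal is that play approaches a Nash equilibrium. Risk-neutral agents can achieve the stronger goal in smooth, strongly monotone games using only their own cost values (Bravo et al., 2018), with a number of plays quadratic in the dimension (Drusvyatskiy et al., 2022). Monotonicity survives averaging, so it is enough that each realization of a random game has it.

Wang et al. (2022) introduced the version of this problem in which agents minimize CVaR, and gave algorithms with sub-linear regret. They noted that one cannot tell in advance whether play converges, and they tested convergence to equilibrium only in the risk-neutral case. Wang et al. (2024) later proved convergence with gradient feedback and public actions, provided that the random part of each cost does not involve the other agents. They also gave an example in which risk aversion destroys strong monotonicity. Related failures are known for competitive markets (Gérard et al., 2018) and distributionally robust games (Pantazis et al., 2024). Sufficient conditions for tractability are known when the risk comes from the opponents' randomization (Mazumdar et al., 2024; Horwitz et al., 2026). We know of no earlier work that determines how much risk aversion a monotone game can bear before its equilibria become hard to learn.

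This paper answers that question. Suppose that every realization of the game is $\mu$-strongly monotone and $L$-Lipschitz. Then the number of plays needed for fixed accuracy and a fixed number of agents is as follows, where smaller $\alpha$ means more risk aversion.

| Realizations | Threshold $\alpha^*$ | $\alpha\ge\alpha^*$ | $\alpha<\alpha^*$ |
|---|---|---|---|
| strongly monotone | $1-\mu^2/L^2$ | $O(d^2)$ | $e^{\Omega(d)}$ |
| strongly monotone and potential | $\big(\frac{L-\mu}{L+\mu}\big)^2$ | $O(d^2)$ | $e^{\Omega(d)}$ |

Risk aversion creates two difficulties. (1) Different agents fear different scenarios, so they average the game under different distributions. (2) The scenarios that an agent fears change with the joint action. We show that the first effect alone produces the curse of dimensionality, and that it does so exactly below $\alpha^*$. The second effect can destroy monotonicity at every $\alpha<1$, and it forces a cost exponential in the number of agents and the inverse accuracy. Above the threshold, however, it cannot exploit the dimension. With the tails frozen, a regularized gradient step is a contraction, and the possible steps from any one point lie close to a low-dimensional subspace. These two facts confine all the equilibria that our algorithm meets to a set whose covering number does not depend on $d$.

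The methods closest to ours are the double oracle algorithm (McMahan et al., 2003; Kroupa and Votroubek, 2021) and simplicial decomposition (Lawphongpanich and Hearn, 1984). Our algorithm follows their pattern of solving a restricted game and then adding best responses. Their convergence in general continuous games rests on compactness of the action space, and our contribution is a dimension-free bound. The covering argument is inspired by Darbo (1955) and Hutchinson (1981). Our lower bounds hide a long path in a fixed-point problem, following Hirsch et al. (1989), Lin and Sternfeld (1985) and Rubinstein (2016). We need such a problem with dimension-free second derivatives, so we construct one and then embed it in games whose realizations are all strongly monotone.

Section 2 sets up the model. Section 3 gives the algorithm and its analysis, and Section 4 gives two lower bounds. Section 5 treats a Cournot market, and Section 6 concludes. The longer proofs are in the appendices.

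## 2 Problem Definition

There are $N\ge2$ agents. Agent $i$ chooses $x_i$ from a compact convex set $\mathcal X_i$ with $r\mathbb B^d\subseteq\mathcal X_i\subseteq\mathbb B^d$, where $\mathbb B^d$ is the Euclidean unit ball. Let $\mathcal X=\prod_i\mathcal X_i$. In play $t$ the agents choose a joint action $x_t$, a scenario $\xi_t$ is drawn independently from a fixed distribution, and agent $i$ observes only the number $J_i(x_t,\xi_t)$. Every cost sample counts as one play. The agents share a clock and know their own indices, action sets and risk levels, as well as the constants of the problem. They know neither the cost functions nor the distribution of $\xi$.

Agent $i$ has a risk level $\alpha_i\in[\alpha,1]$, where $\alpha>0$, and minimizes $C_i(x)=\mathrm{CVaR}_{\alpha_i}[J_i(x,\xi)]$. For a random variable with $|Z|\le U$, we use the two standard formulas (Rockafellar and Uryasev, 2002; Shapiro et al., 2009)

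$$
\mathrm{CVaR}_{\alpha}[Z]=\min_{|\nu|\le U}\Big\{\nu+\tfrac1\alpha\mathbb E[Z-\nu]_+\Big\}=\max\Big\{\mathbb E[wZ]:\ 0\le w\le\tfrac1\alpha,\ \mathbb Ew=1\Big\}.\tag{1}
$$

**Assumption 1.** For all $i$ and $\xi$, the function $J_i(\cdot,\xi)$ is convex in $x_i$, is $L_0$-Lipschitz in $x$, and satisfies $|J_i|\le U$, where $U\ge1$.

**Assumption 2.** For every $\xi$, the pseudo-gradient $G(x,\xi)=(\nabla_{x_i}J_i(x,\xi))_{i=1}^N$ exists and is $L$-Lipschitz in $x$.

By (1), each $C_i$ is convex in $x_i$ and $L_0$-Lipschitz in $x$, so a Nash equilibrium exists (Rosen, 1965).

For $0<\mu\le L$, let $\mathsf{Mon}(\mu,L)$ be the class of games that satisfy both assumptions and
$$\langle G(x,\xi)-G(y,\xi),x-y\rangle\ge\mu\|x-y\|^2\qquad\text{for all }x,y,\xi.$$
Let $\mathsf{Pot}(\mu,L)$ be the subclass in which every $G(\cdot,\xi)$ is a gradient. Their thresholds are, respectively,

$$
\alpha^*=1-\frac{\mu^2}{L^2}\qquad\text{and}\qquad\alpha^*=\Big(\frac{L-\mu}{L+\mu}\Big)^2.\tag{2}
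$$

We measure performance by the Nash gap and the Nash regret,
$$
\mathrm{gap}(x)=\max_i\Big\{C_i(x)-\min_{y\in\mathcal X_i}C_i(y,x_{-i})\Big\},\qquad \mathrm R(T)=\sum_{t=1}^T\mathrm{gap}(x_t).
$$
A point with gap at most $\varepsilon$ is an *$\varepsilon$-equilibrium*. The Nash regret bounds every agent's CVaR-regret against a fixed action. Our goal is to find how large $T$ must be for $\mathbb E\,\mathrm R(T)\le\varepsilon T$.

Throughout, $\mathrm{poly}(\cdot)$ is a polynomial of absolute degree. Its coefficients, and the constants in $O(\cdot)$ below, depend only on $\alpha,L,L_0,U$.

## 3 A Risk-Averse Equilibrium Learning Algorithm

By (1), each agent evaluates an action by reweighting the scenarios. Let $\mathcal W$ be the set of tuples $w=(w_1,\dots,w_N)$ of functions of $\xi$ with $0\le w_i\le1/\alpha$ and $\mathbb Ew_i=1$. Freezing the weights gives the operator
$$G_w(x)=\big(\mathbb E[w_i(\xi)G_i(x,\xi)]\big)_{i=1}^N.$$
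We call the game **tail-monotone** if $G_w$ is monotone for every $w\in\mathcal W$. This does not make the game with costs $C_i$ monotone, because the maximizing weights in (1) depend on $x$. Section 5 gives an example.

**Lemma 1.** *If $\alpha\ge\alpha^*$, every game in the corresponding class $\mathsf{Mon}(\mu,L)$ or $\mathsf{Pot}(\mu,L)$ is tail-monotone.*

*Proof.* Since $\mathbb Ew_i^2\le1/\alpha$, the Cauchy–Schwarz inequality gives, for any random vector $\Delta=(\Delta_i)_i$,
$$
\sum_i\|\mathbb E[w_i\Delta_i]\|^2\le\frac1\alpha\,\mathbb E\|\Delta\|^2.\tag{3}
$$
Take $\eta=\mu/L^2$ for the first class and $\eta=2/(L+\mu)$ for the second. The classical estimates for a gradient step show that $x\mapsto x-\eta G(x,\xi)$ is $\sqrt{\alpha^*}$-Lipschitz for every $\xi$. Block $i$ of $x-\eta G_w(x)$ equals $\mathbb E[w_i(x_i-\eta G_i(x,\xi))]$. By (3), the map $x\mapsto x-\eta G_w(x)$ has Lipschitz constant at most $\sqrt{\alpha^*/\alpha}\le1$. Hence $G_w$ is monotone. ∎

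The algorithm works in phases, and each agent keeps a private list of its past best responses. In each phase the agents first find an approximate equilibrium on the convex hulls of these lists, using the regularized costs
$$C_i^\lambda(x)=C_i(x)+\tfrac\lambda2\|x_i\|^2,\qquad 0<\lambda\le1.$$
For a product $\mathcal Y=\prod_i\mathcal Y_i\subseteq\mathcal X$ of compact convex sets, we call $x\in\mathcal Y$ a *$\beta$-solution on $\mathcal Y$* if $C_i^\lambda(x)\le C_i^\lambda(y,x_{-i})+\beta$ for all $i$ and all $y\in\mathcal Y_i$.

---

**Algorithm 1: Risk-averse equilibrium learning**

**Require:** horizon $T$, accuracy $\varepsilon$, number of phases $H$, parameters $\lambda,\beta,\gamma$.

1. Each agent sets $y_i^0=0$.
2. **For** phase $k=1,\dots,H$, lasting $\lfloor T/H\rfloor$ plays:
   - Each agent sets $\mathcal Y_i^k=\mathrm{conv}\{y_i^0,\dots,y_i^{k-1}\}$.
   - The agents find a $\beta$-solution $x^k$ on $\mathcal Y^k$ (Lemma 2).
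   - For $i=1,\dots,N$ in turn, the others hold $x_{-i}^k$ while agent $i$ finds an $\varepsilon/8$-best response $y_i^k\in\mathcal X_i$ (Lemma 3).
   - The agents play $x^k$ until the phase ends.
3. The remaining plays, fewer than $H$, are arbitrary.

---

Both subroutines use only bandit feedback. The first holds actions fixed to estimate CVaR values, as in Wang et al. (2022). The second is the single-agent method of Cardoso and Xu (2019). They are analyzed in Appendices A.1 and A.2.

**Lemma 2.** *Let Assumption 1 hold and let $\beta,\gamma\in(0,1)$. Suppose each agent holds a list of $k$ actions with convex hull $\mathcal Y_i$. There is a procedure without communication, of fixed length at most $(2k)^{\mathrm{poly}(N/\beta)}\ln(2/\gamma)$, after which the agents' chosen actions form a $\beta$-solution on $\mathcal Y$ with probability at least $1-\gamma$.*

**Lemma 3.** *Let Assumption 1 hold and let $\varepsilon,\gamma\in(0,1)$. If the others hold $x_{-i}$ for $O\big((d/r)^2(\varepsilon\gamma)^{-4}\big)$ plays, agent $i$ can find an $\varepsilon/8$-minimizer of $C_i(\cdot,x_{-i})$ with probability at least $1-\gamma$.*

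A phase succeeds whenever $x^k$ is close to an earlier $x^j$, because the lists then already contain good responses. In a general game, the points $x^k$ can stay far apart for $e^{\Omega(d)}$ phases. The next lemma rules this out and is the main step of the analysis. It is proved in Appendix A.3.

**Lemma 4.** *Let Assumptions 1 and 2 hold, let the game be tail-monotone, and let $\lambda,\rho\in(0,1]$. There are $\beta\in(0,\rho)$ and $K$, depending only on $N,\lambda,\rho,\alpha,L,L_0$ and satisfying*
$$\max\{1/\beta,\ \ln K\}\le\mathrm{poly}\big(N/(\lambda\rho)\big),$$
*with the following property. For any nested products of compact convex sets $\mathcal Y^1\subseteq\mathcal Y^2\subseteq\dots\subseteq\mathcal X$, all the $\beta$-solutions on all the $\mathcal Y^k$ can be covered by $K$ balls of radius $\rho$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, let the game be tail-monotone, and let $\varepsilon\in(0,1)$. Select $\lambda=\varepsilon/8$ and $\rho=\varepsilon/(16(L_0+1))$, take $\beta$ and $K$ from Lemma 4, and set $H=\lceil16UK/\varepsilon\rceil$ and $\gamma=\varepsilon/(16U(N+1)H)$. Then Algorithm 1 achieves*
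$$\mathbb E\,\mathrm R(T)\le\varepsilon T\qquad\text{for all }\ T\ge(d/r)^2\exp\big(\mathrm{poly}(N/\varepsilon)\big).$$

*Proof.* By Lemmas 2–4, the subroutines take at most $T_0=(d/r)^2\exp(\mathrm{poly}(N/\varepsilon))$ plays per phase. Let $T\ge8UH(T_0+1)/\varepsilon$, so that they fit in a phase. With probability at least $1-(N+1)H\gamma$, all of them succeed. On this event, Lemma 4 covers $x^1,\dots,x^H$ by $K$ balls of radius $\rho$.

Suppose that $x^k$ lies in the same ball as $x^j$ for some $j<k$. Then $y_i^j\in\mathcal Y_i^k$, and the functions $C_i(\cdot,x^j_{-i})$ and $C_i(\cdot,x^k_{-i})$ differ by at most $2L_0\rho$. Therefore
$$
C_i(x^k)\le C_i(y_i^j,x_{-i}^k)+\beta+\frac\lambda2\le\min_{y\in\mathcal X_i}C_i(y,x^k_{-i})+\frac\varepsilon8+4L_0\rho+\beta+\frac\lambda2 .
$$
The error terms sum to at most $\varepsilon/2$. So $\mathrm{gap}(x^k)\le\varepsilon/2$ in all but at most $K$ phases. The gap never exceeds $2U$, and thus
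$$
\mathbb E\,\mathrm R(T)\le\frac{\varepsilon T}2+\frac{2UKT}{H}+2UT(N+1)H\gamma+2UH(T_0+1)\le\Big(\frac12+\frac18+\frac18+\frac14\Big)\varepsilon T.\qquad∎
$$

The theorem places no density assumption on the costs and includes the critical level $\alpha=\alpha^*$. The dimension enters only through the single-agent problems in Lemma 3. The remaining factor is very large and we have not optimized it, but Section 4.2 shows that it must be exponential.

## 4 Limits of Risk-Averse Learning

We now show that neither the threshold nor the exponential form of the constant can be improved. Both lower bounds hold for an *informed learner*. This is a randomized algorithm that controls all agents, knows the distribution of $\xi$, and after playing $x$ is told $J_i(x,\xi)$ and $G(x,\xi)$ for every $i$ and every $\xi$. It can simulate any bandit algorithm, and it can play any point that such an algorithm would output, including a time average. In this section $\mathcal X_i=\mathbb B^d$ and $\alpha_i=\alpha$ for all $i$.

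Both bounds use the following fixed-point problem, constructed in Appendix B.1.

**Lemma 5.** *There are absolute constants $c_0,\varepsilon_0>0$ and $L_f,n_0\ge1$ such that, for every $n\ge n_0$, there is a random smooth map $f:\mathbb B^n\to\mathbb B^n$ with these properties.*

1. *The entries of $f(z)$ are at most $2/\sqrt n$ in absolute value, and the operator norms of $Df$ and $D^2f$ are at most $L_f$.*
2. *For any algorithm that makes at most $e^{c_0n}$ queries to $(f,Df)$, with probability at least $1/2$ every queried point satisfies $\|z-f(z)\|>\varepsilon_0$.*

### 4.1 Crossing the Risk Threshold

**Theorem 2.** *Fix either class and let $0<\alpha<\alpha^*$. There are $N,L_0,U$ and $\varepsilon>0$, depending only on $\alpha,\mu,L$, such that the following holds. For every $d\ge n_0$, every $T\le e^{c_0d}/N$ and every informed learner, there is a game in the class in which, with probability at least $1/2$, none of the first $T$ plays is an $\varepsilon$-equilibrium. In particular, $\mathbb E\,\mathrm R(T)\ge\varepsilon T/2$.*

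The proof, in Appendix B.2, makes inequality (3) nearly tight. Each scenario is bad for a random fraction of about $\alpha$ of the agents. A gradient step in that scenario concentrates a common displacement of all agents onto exactly those agents. When every agent looks only at its own bad scenarios, the game becomes flat in the $d$ directions in which all agents move together. A small perturbation can then encode $f$ in those directions.

Call a class *learnable at level $\alpha$* if, for all fixed $N,L_0,U,\varepsilon$, some algorithm guarantees $\mathbb E\,\mathrm R(T)\le\varepsilon T$ for all risk levels in $[\alpha,1]$ once $T$ exceeds a polynomial in $d/r$. Lemma 1 and Theorems 1 and 2 together give our main conclusion.

**Corollary 1.** *The class $\mathsf{Mon}(\mu,L)$ is learnable at level $\alpha$ if and only if $\alpha\ge1-\mu^2/L^2$. The class $\mathsf{Pot}(\mu,L)$ is learnable at level $\alpha$ if and only if $\alpha\ge\big(\frac{L-\mu}{L+\mu}\big)^2$. The thresholds are the same for bandit agents without communication and for informed learners.*

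For example, at $\alpha=0.05$ potential games are learnable exactly when $L/\mu\le\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\approx1.58$. Risk-neutral agents tolerate any condition number.

### 4.2 Increasing the Accuracy or the Number of Agents

The second bound concerns $\mathsf{Pot}(1,1)$, where $\alpha^*=0$ and Theorem 1 applies at every risk level. Multiplying the costs by $\mu$ places the same games in every class considered above. The proof is in Appendix B.3.

**Theorem 3.** *There are absolute constants $c_1,L_0,U$ such that the following holds. Let $\alpha\in(0,1)$ and $\varepsilon>0$, let $N$ be even, and suppose that*
$$k=\min\big\{d,\ \lfloor c_1(1-\alpha)^2/\varepsilon\rfloor\big\}$$
*satisfies $Nk/2\ge n_0$. For every informed learner there is a game in $\mathsf{Pot}(1,1)$ in which, with probability at least $1/2$, none of the first $e^{c_0Nk/2}$ plays is an $\varepsilon$-equilibrium. In every realization of this game, every agent has a dominant action.*

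Taking $d$ of order $1/\varepsilon$ shows that, for each fixed $\alpha<1$ and small $\varepsilon$, the factor multiplying $(d/r)^2$ in Theorem 1 must be at least $e^{\Omega(N/\varepsilon)}$.

The accuracy $(1-\alpha)^2$ in Theorem 3 is also of the right order, since ignoring risk attains it. To see this, let $x^0$ be the risk-neutral equilibrium of a game in $\mathsf{Mon}(\mu,L)$, and let $w_i$ attain (1) at $x^0$. Since $[w_i-1]_+\le(1-\alpha)w_i$, we have $\mathbb E|w_i-1|\le2(1-\alpha)$. Strong convexity and the risk-neutral optimality condition then give
$$
C_i(y,x^0_{-i})-C_i(x^0)\ge-2(1-\alpha)L_0\|y-x_i^0\|+\frac\mu2\|y-x_i^0\|^2\ge-\frac{2(1-\alpha)^2L_0^2}{\mu}.
$$
By Theorem 3 with $d=1$, improving this guarantee by a large enough constant factor takes $e^{\Omega(N)}$ plays, even with scalar actions.

## 5 A Cournot Example

Tail monotonicity can hold well below $\alpha^*$ in structured games. Let two firms supply $d$ markets with random linear demand:
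$$
J_i(x,\xi)=\sum_{l=1}^dx_{il}\big(b_l(\xi)(x_{1l}+x_{2l})-a_l(\xi)\big)+h_i(x_i,\xi),
$$
where $b_l>0$ and the production costs $h_i$ are smooth and convex. The production costs contribute a monotone term to $G_w$. Market $l$ contributes the Jacobian
$$\begin{pmatrix}2p&p\\ q&2q\end{pmatrix},\qquad p=\mathbb E[w_1b_l],\quad q=\mathbb E[w_2b_l].$$
Its symmetric part is positive semidefinite when $(p+q)^2\le16pq$. So the duopoly is tail-monotone at *every* risk level if each slope $b_l$ varies by a factor of at most $7+4\sqrt3\approx13.9$. Theorem 1 then applies after the production sets are translated and rescaled.

These games need not be monotone. Take one market, quantities in $[0,3]$, no production costs and $\alpha_1=\alpha_2=1/2$. Let the price be $5-S$ or $8-2S$ with equal probability, where $S=x_1+x_2$. Then
$$C_i(x)=x_i\max\{S-5,\ 2S-8\}.$$
On the line $S=3$, the subdifferential of $C_i$ in $x_i$ is $[x_i-2,\ 2x_i-2]$. At every point $(x_1,3-x_1)$ with $1<x_1<2$, zero is interior to both subdifferentials. All these points are therefore equilibria, and at each of them there are pseudo-subgradients pointing in every direction. Any two of them violate monotonicity, although each realization is a strongly monotone potential game.

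## 6 Conclusion

We found the exact risk level at which learning equilibria of strongly monotone games changes from quadratic to exponential in the dimension. This level is the squared contraction factor of gradient play in a single realization. Above it, bandit agents can learn without communication even when the risk-averse game is not monotone.

Two questions remain. Theorems 1 and 3 leave a gap between $\exp(\mathrm{poly}(N/\varepsilon))$ and $\exp(\Omega(N/\varepsilon))$. Also, the number of agents in Theorem 2 grows as $\alpha$ approaches $\alpha^*$, and we have not determined the threshold for each individual $N$.

## A. Proofs of the Lemmas Used for Algorithm 1

### A.1 Proof of Lemma 2

The proof uses Maurey's sparse approximation (see Barman, 2015) and the known device of signalling through payoffs (Babichenko, 2012; Boursier and Perchet, 2019). Set $\sigma=\beta/(8N)$ and $s=\lceil N(L_0+1)^2/\sigma^2\rceil$.

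**A grid.** A *label* $a_i\in\{0,\dots,k-1\}^s$ stands for the average of the corresponding $s$ entries of agent $i$'s list. Given $y\in\mathcal Y_i$, draw $s$ entries independently with mean $y$. Their average has mean squared error at most $1/s$, so some label is within $1/\sqrt s$ of $y$. Since $C_i^\lambda$ is $(L_0+1)$-Lipschitz, rounding the actions of any set of agents to the grid changes it by at most $\sigma$.

**Tables.** By (1), two distribution functions $F,\hat F$ on $[-U,U]$ have CVaR values within $\frac{2U}\alpha\sup|F-\hat F|$ of each other. The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function of $n$ samples satisfies $\mathbb P\{\sup|F-\hat F|>u\}\le2e^{-2nu^2}$. So holding a profile for $O(\sigma^{-2}\ln(2N/\gamma'))$ plays gives every agent an estimate of $C_i^\lambda$ with error at most $\sigma/2$, with probability at least $1-\gamma'$. Assume for now that all estimates have this accuracy.

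The agents run through all label profiles $a$ and round their estimates to multiples of $\sigma$. Agent $i$ obtains a table $c_i(a)$ with error at most $\sigma$.

**Signalling.** For $j\ne i$, write $j\to i$ if $|c_i(a)-c_i(a')|>4\sigma$ for some profiles $a,a'$ that differ only in the label of $j$. The edges into $i$ are determined by $c_i$.

To let $j$ send a bit, the agents run through all ordered pairs $(a,a')$ that differ only in the label of $j$. The others hold $a_{-j}$, while $j$ holds $a_j$ or $a_j'$ according to the bit. A fresh estimate is within $2\sigma$ of the table entry of the profile played. Hence every $i$ with $j\to i$ can decode the bit, and the other agents ignore it.

In each of $N$ rounds, every agent in turn sends all the tables it knows, in a message of fixed length. Afterwards agent $i$ knows the tables of all its *ancestors*, meaning itself and the agents with a directed path to it.

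**Selection.** Define labels for the strongly connected components $Q$ of this graph in topological order. Give the ancestors outside $Q$ their previously defined labels, and give all non-ancestors the all-zero label. With these fixed, let $a_Q$ be the lexicographically first $4\sigma$-equilibrium of the table game among the agents in $Q$.

Such a profile exists. The convex game on $\prod_{i\in Q}\mathcal Y_i$ has an equilibrium, rounding it to the grid costs $2\sigma$, and passing to the tables costs another $2\sigma$. The definition of $a_Q$ involves only the tables of ancestors, so all members of $Q$ compute the same $a_Q$.

Now let every agent use its selected label. Changing the label of a non-ancestor of $i$ changes each entry of $c_i$ by at most $4\sigma$. So agent $i$ can gain at most $4\sigma+8(N-1)\sigma$ in its table by deviating. Returning to the true costs adds $2\sigma$, and allowing all deviations in $\mathcal Y_i$ adds $\sigma$. The total is less than $8N\sigma=\beta$.

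**Length.** A message has $O(Nk^{Ns}\ln(2/\sigma))$ bits, there are $N^2$ messages, and a bit needs at most $k^{(N+1)s}$ held profiles. So at most $(2k)^{\mathrm{poly}(N/\beta)}$ profiles are held in total. Take $\gamma'$ to be $\gamma$ divided by this number and apply a union bound. ∎

### A.2 Proof of Lemma 3

We use the following result of Flaxman et al. (2005). Consider a fixed sequence of bounded Lipschitz convex losses on a convex set in $\mathbb R^{d+1}$ that has bounded diameter and contains a ball of radius $r\le1$. Their one-point method has expected regret $O(n^{3/4}\sqrt{d/r})$ over $n$ rounds.

Agent $i$ runs this method on $\mathcal X_i\times[-U,U]$ with the losses
$$(y,\nu)\mapsto\nu+\tfrac1{\alpha_i}[J_i(y,x_{-i},\xi_t)-\nu]_+,$$
whose played values it can compute from its feedback. The $\xi_t$ are independent. By Jensen's inequality and (1), the average $\bar y$ of its actions therefore satisfies
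$$\mathbb E\,C_i(\bar y,x_{-i})-\min_yC_i(y,x_{-i})=O\big(n^{-1/4}\sqrt{d/r}\big).$$
Choose $n$ so that this is at most $\varepsilon\gamma/8$, and apply Markov's inequality. ∎

### A.3 Proof of Lemma 4

Set
$$
\ell=\frac L{\sqrt\alpha}+1,\qquad\eta=\frac\lambda{\ell^2},\qquad\vartheta=\frac{\lambda^2}{2\ell^2},\qquad\tau=\frac{\vartheta\rho}6,\qquad\beta=\frac{\tau^2}{2N}.
$$
Note that $\eta\le1/\ell\le1$. The operator $x\mapsto G_w(x)+\lambda x$ is $\lambda$-strongly monotone by tail monotonicity, and $\ell$-Lipschitz by (3). Hence
$$\Psi_w(x)=x-\eta\big(G_w(x)+\lambda x\big)$$
has Lipschitz constant at most $\sqrt{1-\lambda^2/\ell^2}\le1-\vartheta$. Let $\mathcal P_k$ be the projection onto $\mathcal Y^k$.

**Step 1: every solution is almost fixed by one of the contractions.** Let $x$ be a $\beta$-solution on $\mathcal Y^k$. The weights in (1) form a convex, weakly compact subset of $L^2$. By Sion's minimax theorem, agent $i$ has a weight $w_i$, admissible at level $\alpha_i$, for which
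$$\phi_i(y)=\mathbb E[w_iJ_i(y,x_{-i},\xi)]+\tfrac\lambda2\|y\|^2$$
has the same minimum over $\mathcal Y_i^k$ as $C_i^\lambda(\cdot,x_{-i})$. Since $\alpha_i\ge\alpha$, the tuple $w$ belongs to $\mathcal W$.

We have $\phi_i(x_i)\le C_i^\lambda(x)$, so $x_i$ is a $\beta$-minimizer of $\phi_i$. The function $\phi_i$ is $\ell$-smooth. Thus a projected gradient step of size $\eta$, from $x_i$ to $x_i^+$, decreases it by at least $\|x_i^+-x_i\|^2/(2\eta)$. This decrease is at most $\beta$. Summing over the agents gives
$$
\|x-\mathcal P_k\Psi_w(x)\|\le\sqrt{2\eta N\beta}\le\tau.\tag{4}
$$

**Step 2: changing the weights produces few distinct steps.** Fix $y\in\mathcal X$. The matrix $\Sigma_i=\mathbb E[G_i(y,\xi)G_i(y,\xi)^\top]$ has trace at most $L_0^2$. Let $V_i$ be spanned by its eigenvectors with eigenvalues above $\alpha\tau^2/(4N)$. For every unit vector $v\perp V_i$ and every $w\in\mathcal W$,
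$$\langle v,\mathbb E[w_iG_i(y,\xi)]\rangle^2\le\mathbb E[w_i^2]\,v^\top\Sigma_iv\le\frac{\tau^2}{4N}.$$
So every $G_w(y)$ lies within $\tau/2$ of the subspace $\prod_iV_i$, whose dimension is at most
$$m=\frac{4N^2L_0^2}{\alpha\tau^2}.$$
Also $\|G_w(y)\|\le L_0\sqrt N$. The ball of this radius in the subspace has a $\tau/2$-net of size at most $(1+4L_0\sqrt N/\tau)^m$. It follows that $\{\Psi_w(y):w\in\mathcal W\}$ is covered by that many balls of radius $\tau$, with centres $z$ satisfying $\|z\|\le(1+L_0)\sqrt N$.

**Step 3: changing the set produces few distinct projections.** Fix such a centre $z$ and let $p_k=\mathcal P_kz$. For $j<k$ we have $p_j\in\mathcal Y^k$, so
$$\|p_j-p_k\|^2\le\|z-p_j\|^2-\|z-p_k\|^2.$$
Mark $p_1$, and then mark each $p_k$ that is more than $\tau$ from the last marked point. Each new mark lowers the squared distance to $z$ by more than $\tau^2$. So there are at most $1+N(2+L_0)^2/\tau^2$ marks.

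Projections are nonexpansive. Combining Steps 2 and 3, for each $y\in\mathcal X$ the set $\{\mathcal P_k\Psi_w(y):k\ge1,\ w\in\mathcal W\}$ is covered by at most
$$K_0=\Big(1+\frac{4L_0\sqrt N}\tau\Big)^m\Big(1+\frac{N(2+L_0)^2}{\tau^2}\Big)$$
balls of radius $2\tau$ with centres in $\mathcal X$.

**Step 4: iteration.** Let $S$ be the set of all $\beta$-solutions on all the $\mathcal Y^k$. Suppose that $x\in S$ lies within $R$ of some $y\in\mathcal X$. With $k$ and $w$ from (4),
$$\|x-\mathcal P_k\Psi_w(y)\|\le\tau+(1-\vartheta)R.$$
Therefore, in any cover of $S$ with centres in $\mathcal X$, a ball of radius $R$ can be replaced by $K_0$ balls of radius $(1-\vartheta)R+3\tau$, again with centres in $\mathcal X$.

Start from the ball of radius $\sqrt N$ about the origin, and repeat this $n=\lceil\vartheta^{-1}\ln(2\sqrt N/\rho)\rceil$ times. We obtain $K=K_0^n$ balls of radius at most $(1-\vartheta)^n\sqrt N+3\tau/\vartheta\le\rho$. The bounds on $1/\beta$ and $\ln K$ follow from the definitions. ∎

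## B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 5

**Construction.** Let $M=\lceil e^{n/50000}\rceil$, and draw $v_0,\dots,v_M$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For a fixed $z\in\mathbb B^n$, Hoeffding's inequality gives
$$
\mathbb P\{|\langle z,v_j\rangle|>a\}\le2e^{-na^2/2}.\tag{5}
$$
Let $E$ be the event that $|\langle v_j,v_k\rangle|\le0.01$ for all $j\ne k$. By (5), $\mathbb P(E^c)\le(M+1)^2e^{-n/20000}$, which tends to zero. The random map is the following $f$, conditioned on $E$.

Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. The path
$$\Gamma(s)=v_0+\sum_{k=0}^{M-1}\psi(s-k)(v_{k+1}-v_k)$$
runs through $v_0,\dots,v_M$ along line segments. For $0\le k<M$, let $e_k(z)=\langle z,v_k\rangle^2+\langle z,v_{k+1}\rangle^2$. Define a position and two cutoffs by
$$
t=\frac{\sum_kk\,\psi(10e_k-6)}{\sum_k\psi(10e_k-6)},\qquad\chi=1-\prod_k\big(1-\psi(10e_k-7)\big),\qquad\omega=1-\prod_k\big(1-\psi(10e_k-8)\big).
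$$
Finally, set
$$
u=(1-\chi)v_0+\chi\,\Gamma(t-3+6\omega),\qquad f=u/\|u\|,
$$
with $u=v_0$ where $\chi=0$. On the support of $\chi$, the denominator of $t$ is at least $1$.

**Regularity.** The vector $u$ is a convex combination of at most three of the $v_j$. Hence $\|u\|^2\ge1/3-0.01>1/4$, and the entries of $f$ are at most $2/\sqrt n$ in absolute value.

The Gram matrix of four distinct $v_j$ has norm at most $1.03$, so
$$
e_k(z)+e_l(z)\le1.03\qquad\text{whenever }|k-l|\ge2.\tag{6}
$$
Thus, near any point, only two consecutive indices $k,k+1$ can contribute to $t,\chi,\omega$. There $u$ is a combination of $v_0$ and $v_{k-3},\dots,v_{k+4}$, with indices clamped to $[0,M]$. Its coefficients are smooth functions of $\langle z,v_k\rangle,\langle z,v_{k+1}\rangle,\langle z,v_{k+2}\rangle\in[-1,1]$, and these functions depend on neither $n$ nor $k$. Together with $\|u\|>1/2$, this bounds $Df$ and $D^2f$ by an absolute constant.

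**Approximate fixed points lie at the end of the path.** Let $\varepsilon_0=0.02$ and suppose that $\|z-f(z)\|\le\varepsilon_0$. We use two facts.

- **(a)** If $u(z)$ is a convex combination of $v_j$ and $v_{j+1}$, then $\chi(z)=\omega(z)=1$. Indeed, $f(z)=av_j+bv_{j+1}$ with $a^2+b^2\le1/0.99$, and $\langle z,f(z)\rangle\ge0.98$. Cauchy–Schwarz gives $e_j(z)\ge0.99\cdot0.98^2>0.9$.
- **(b)** If $u(z)$ is a convex combination of vectors $v_j$ with $j\notin\{k,k+1\}$, then $e_k(z)<0.7$. Indeed, the inner products of $f(z)$ with $v_k$ and $v_{k+1}$ are at most $0.02$ in absolute value, so $e_k(z)\le2(0.04)^2$.

If $\chi(z)=0$, then $u(z)=v_0$, which contradicts (a). So $e_k(z)>0.7$ for some $k$, and (6) gives $|t(z)-k|\le1$.

Suppose that $\chi(z)<1$. Then all $e_l(z)<0.8$, so $\omega(z)=0$, and $u(z)$ involves only indices $j\le\max\{0,k-2\}$. This contradicts (a) if $k=0$ and (b) if $k\ge1$.

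Hence $\chi(z)=1$. Then $u(z)$ lies on the path, and (a) gives $\omega(z)=1$. Now $u(z)=\Gamma(t+3)$ involves only indices $j\ge\min\{M,k+2\}$. By (b), this forces $k=M-1$. Consequently,
$$
\max\{|\langle z,v_{M-1}\rangle|,\ |\langle z,v_M\rangle|\}>1/2.\tag{7}
$$

**The path must be followed.** This step is the random chain argument used, for example, by Carmon et al. (2020). Say that $z$ has *level at most $l$* if $|\langle z,v_j\rangle|\le1/2$ for all $j>l$. In that case $e_k(z)\le1/2$ for all $k>l$. So near $z$ the map $f$ agrees with the map $f_l$ obtained by keeping only $k\le l$ in $t,\chi,\omega$. The map $f_l$ depends only on $v_0,\dots,v_{l+3}$.

Consider an algorithm with at most $M/3$ queries, numbered $q=0,1,\dots$. Without conditioning on $E$, answer query $q$ using $f_{3q}$, and return zero wherever the answer is undefined. Query $q$ is then independent of all $v_j$ with $j>3q$. By (5), with probability at least $1-2M^2e^{-n/8}$, every query $q$ has level at most $3q\le M-3$.

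When this event and $E$ both occur, the run coincides with the run against $f$, and no query satisfies (7). Conditioned on $E$, the failure probability is at most $2M^2e^{-n/8}/\mathbb P(E)$, which is below $1/2$ for large $n$. Take $c_0=1/60000$ and $n_0$ large enough. ∎

### B.2 Proof of Theorem 2

**The scenario matrices.** Let $\xi\in\{0,1\}^N$ have independent Bernoulli$(\alpha)$ entries, with average $\bar\xi$. Let $e=\mathbf 1/\sqrt N$. Define an $N\times N$ matrix $A_\xi$ as follows.

- For $\mathsf{Pot}(\mu,L)$, let $A_\xi$ be the Householder reflection that exchanges $e$ and $\xi/\|\xi\|$, with $A_{\mathbf 1}=I$ and $A_0=0$. It is symmetric, and $\langle\xi,A_\xi e\rangle=\sqrt{N\bar\xi}$.
- For $\mathsf{Mon}(\mu,L)$, let $A_\xi=ue^\top-eu^\top$, where $u$ is the unit vector along $\xi-\bar\xi\mathbf 1$, or $u=0$ if that vector vanishes. It is skew-symmetric, and $\langle\xi,A_\xi e\rangle=\sqrt{N\bar\xi(1-\bar\xi)}$.

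In both cases $\|A_\xi\|\le1$, and the construction commutes with permutations of the agents. Therefore
$$
\theta_N:=\mathbb E\big[(A_\xi\mathbf 1)_i\mid\xi_i=1\big]=\frac{\mathbb E\langle\xi,A_\xi e\rangle}{\alpha\sqrt N}
$$
does not depend on $i$. By the law of large numbers, $\theta_N\to1/\sqrt\alpha$ in the first case and $\theta_N\to\sqrt{(1-\alpha)/\alpha}$ in the second.

Set $B_\xi=c\,(I-A_\xi/\theta_N)$, with $c$ chosen as follows.

- In the first case take $c=(L+\mu)/2$. The eigenvalues of $B_\xi$ lie between $c(1-1/\theta_N)$ and $c(1+1/\theta_N)$, and $1/\theta_N\to\sqrt\alpha<\frac{L-\mu}{L+\mu}$.
- In the second case take $\mu<c<L\sqrt{1-\alpha}$, which is possible because $\alpha<\alpha^*$. The symmetric part of $B_\xi$ is $cI$, and $\|B_\xi\|\le c\sqrt{1+\theta_N^{-2}}\to c/\sqrt{1-\alpha}<L$.

We can thus fix $N\ge5$ such that every $B_\xi$ has monotonicity modulus strictly above $\mu$ and norm strictly below $L$.

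Conditioned on $\xi_i=1$, row $i$ of $B_\xi$ has expected sum zero. Let $m\ge\mu$ be the conditional mean of its diagonal entry. By symmetry, every other entry of that row has conditional mean $-m/(N-1)$.

**The game.** Take $f$ from Lemma 5 with $n=d$, and write $z_j=\frac1{N-1}\sum_{l\ne j}x_l$. Define
$$
\Phi(x,\xi)=\sum_{j=1}^N\frac{\xi_j-\alpha}{1-\alpha}\,\langle x_j,\ z_j-f(z_j)\rangle,
$$
$$
J_i(x,\xi)=\tfrac12(B_\xi)_{ii}\|x_i\|^2+\sum_{j\ne i}(B_\xi)_{ij}\langle x_i,x_j\rangle+\kappa m\,\Phi(x,\xi)+P\xi_i.
$$
Then $G(x,\xi)=(B_\xi\otimes I_d)x+\kappa m\nabla\Phi(x,\xi)$, which is a gradient when $B_\xi$ is symmetric.

By Lemma 5, $\Phi$ and its first two derivatives are bounded independently of $d$. So we can fix $0<\kappa\le1/L_f$, independently of $d$, such that every $G(\cdot,\xi)$ is $\mu$-strongly monotone and $L$-Lipschitz. In particular, $J_i$ is convex in $x_i$. Next choose $P$ larger than twice a dimension-free bound on the absolute value of the rest of $J_i$. The game belongs to the required class, with $L_0$ and $U$ independent of $d$.

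**Its equilibria.** By the choice of $P$, the worst $\alpha$-fraction of scenarios for agent $i$ is always $\{\xi_i=1\}$. Conditioned on this event, the terms $j\ne i$ of $\Phi$ have mean zero. Hence
$$
C_i(x)=\mathbb E[J_i\mid\xi_i=1]=P+\frac m2\|x_i\|^2-m\langle x_i,g(z_i)\rangle,\qquad g(z)=(1-\kappa)z+\kappa f(z).
$$
The map $g$ sends $\mathbb B^d$ into itself and is $2$-Lipschitz. Agent $i$'s gain from a best response is $\frac m2\|x_i-g(z_i)\|^2$.

Let $\zeta=\kappa\varepsilon_0/5$ and $\varepsilon=m\zeta^2/2$. At an $\varepsilon$-equilibrium, $\|x_i-g(z_i)\|\le\zeta$ for all $i$. It follows that
$$\|x_i-x_j\|\le2\zeta+2\|z_i-z_j\|=2\zeta+\frac2{N-1}\|x_i-x_j\|.$$
Since $N\ge5$, all the $x_i$ are within $4\zeta$ of one another, and so $\|z_1-x_1\|\le4\zeta$. Therefore
$$\|z_1-f(z_1)\|=\frac{\|z_1-g(z_1)\|}\kappa\le\frac{5\zeta}\kappa=\varepsilon_0.$$

One play of an informed learner can be simulated by querying $(f,Df)$ at $z_1,\dots,z_N$. By Lemma 5, if $NT\le e^{c_0d}$, then with probability at least $1/2$ no play is an $\varepsilon$-equilibrium. This holds on average over $f$, and hence for some fixed $f$. ∎

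### B.3 Proof of Theorem 3

Let $\pi=\min\{\alpha,1-\alpha\}$ and $h=\pi/(\alpha k)$. A scenario is an independent pair $\xi=(j,\sigma)$. The index $j$ is uniform on $\{1,\dots,k\}$. The sign $\sigma$ equals $1$ or $-1$ with probability $\pi$ each, and $0$ otherwise. Define
$$
J_i(x,\xi)=\tfrac12\|x_i\|^2+\sigma\big(x_{ij}-p_{ij}(x_{-i})\big),
$$
where the targets $p_i(x_{-i})\in[-h,h]^k$ are specified below. For each $\xi$, the pseudo-gradient is $x$ plus a constant vector. So each realization is a potential game with $\mu=L=1$ in which every agent has a dominant action.

The random term is positive with probability at most $\alpha$ and negative with probability at most $1-\alpha$. Its CVaR is therefore attained at $\nu=0$ in (1), which gives
$$
C_i(x)=\tfrac12\|x_i\|^2+h\sum_{j=1}^k|x_{ij}-p_{ij}(x_{-i})|.
$$
Since $|p_{ij}|\le h$, the minimizer over $x_i$ is $(p_i,0)$. It lies in $\mathbb B^d$ because $h\sqrt k\le1$. By strong convexity, agent $i$'s gain from a best response is at least $\frac12\|x_i-(p_i,0)\|^2$.

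Split the agents into two equal teams and let $n=Nk/2$. Let $X,Y\in\mathbb R^n$ collect the first $k$ coordinates of the actions of the first and second team, respectively. Take $f$ from Lemma 5, set $R=h\sqrt n/2$, and let $z$ be the projection of $Y/R$ onto $\mathbb B^n$.

The targets of the first team are the blocks of $Rf(z)$, which lies in $[-h,h]^n$ by Lemma 5. The targets of the second team are the blocks of the projection of $X$ onto $[-h,h]^n$. Assumption 1 holds with $L_0=2+L_f$ and $U=3$.

At an $\varepsilon$-equilibrium, each of $X$ and $Y$ is within $\sqrt{N\varepsilon}$ of its target. Projections are nonexpansive, so $\|Y-Rf(z)\|\le2\sqrt{N\varepsilon}$. Using $\pi/\alpha\ge1-\alpha$, we obtain
$$
\|z-f(z)\|\le\frac{2\sqrt{N\varepsilon}}R=\frac{4\alpha\sqrt{2k\varepsilon}}\pi\le\frac{4\sqrt{2k\varepsilon}}{1-\alpha}\le\varepsilon_0,
$$
where the last step holds with $c_1=\varepsilon_0^2/32$. Each play can be simulated by one query to $f$, at $z$. Lemma 5 and averaging over $f$ prove the theorem. ∎
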